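# Lower Bounds on Gradient-Norm Guarantees of ODE Models via the Diagonal of the H-Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang obtain gradient-norm guarantees for ODE models from H-kernels that become singular at the terminal time $T$. We determine how far this singularity can be weakened for convex objectives, with time normalized by $H(t,t)=1$. If the kernel is $C^2$ up to time $T$, the worst-case ratio of the final squared gradient norm to the initial gap over $L$-smooth functions is at least $(2-o(1))Le^{-2A/3}$ as $L\to\infty$. Here $A$ is the total friction, which depends only on the slope of the kernel at its diagonal. Every smooth nonnegative friction profile admits a kernel attaining this bound. If the kernel is bounded, is $C^2$ before $T$, and has nonnegative friction, then a guarantee independent of $L$ requires total friction $3\log\frac1{T-t}-O(1)$ by each time $t$. Thus no memory term can lower the constant $3$ in OGM-G ODE within this class. Finally, to match OGM-G ODE within a fixed factor greater than one, a damped second-order ODE needs a kernel with Lipschitz constant $\Theta(\sqrt L)$ in $t$. For general kernels, $\Theta(\log(LT^2)/T)$ is necessary and sufficient.

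## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a differentiable convex function for which the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

has a solution $x^*$, and write $\Delta=f(x_0)-f(x^*)$. Many continuous-time models of accelerated methods for (1) take the form

$$\dot X(t)=-\int_0^t H(t,\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0. \tag{2}$$

Kim and Yang [1] certify convergence rates for (2) by positive semidefinite kernels. They reach the gradient norm by bounding the velocity and letting a rescaled row of the *H-kernel* $H$ converge to a Dirac mass at $T$. Their basic example, due to Suh *et al.* [2], is

$$\ddot X+\frac{3}{T-t}\dot X+\nabla f(X)=0. \tag{OGM-G ODE}$$

It satisfies $\|\nabla f(X(T))\|^2\le 8\Delta/T^2$, however large the smoothness constant of $f$ is. The price is a friction coefficient that blows up. Since (2) allows arbitrary linear memory, one might hope that another kernel avoids this price.

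In this paper, we quantify what any kernel must pay. We fix the time scale by $H(t,t)=1$ and call $-\partial_1H(t,t)$ the *friction*. For $C^2$ kernels, we find the exact best leading term of the guarantee as $L\to\infty$, in terms of the total friction (Theorem 1 and Corollary 1). For bounded kernels that are $C^2$ before $T$, we show that OGM-G ODE accumulates the least possible nonnegative friction, up to an additive constant (Theorem 2). The lower bounds come from explicit convex functions, so they apply to every proof technique.

Memory does help with the *peak* friction. On $L$-smooth functions, a damped ODE needs friction of order $\sqrt L$ to keep the rate $O(\Delta/T^2)$. We construct an ODE with one more state variable whose kernel has Lipschitz constant logarithmic in $L$, and we prove that this order is optimal (Theorem 4).

### 1.1 Related work

**Continuous-time models for small gradients.** OGM-G ODE is the limit of OGM-G [3]. Its correspondence with Nesterov's ODE is developed in [1, 4], and a further model for the gradient norm appears in [5]. For function values and the friction $r/t$, the threshold $r=3$ goes back to [6]. For $r<3$ the rate is $t^{-2r/3}$ [7, 8], which is sharp for $f(x)=|x|$ [8]. That example is the closest precursor of Section 3 and the source of the exponent $2/3$. We extend the mechanism, which is the classical virial theorem, to arbitrary smooth memory, and we convert the surviving energy into a terminal gradient. Our upper bounds use the time-varying reparametrization of [1, Section 4.2]. The last phase of our Lipschitz model is close in spirit to Nesterov's regularization [9].

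**Lower bounds.** Time normalizations and continuous-time lower bounds are studied in [10, 11] through linearization and numerical stability. In discrete time, [12] studies minimax optimality of fixed-step methods, and [13] shows that horizon-independent nonadaptive methods cannot accelerate the gradient norm at every horizon. Here the horizon is known, and the constrained resource is the regularity of the kernel. Proposition 2 modifies the Huber example of [14]. Proposition 3 uses a chain of one-sided terms, as do recent lower bounds for stepsize schedules such as [15].

## 2 Preliminaries and notations

**Worst-case values.** A kernel is a bounded measurable function on $\{0\le\tau\le t\le T\}$. When $\nabla f$ is Lipschitz, (2) has a unique solution on $[0,T]$ by Picard iteration. Define

$$G_L(H)=\sup\frac{\|\nabla f(X(T))\|^2}{\Delta},\qquad G_\infty(H)=\sup_{L>0}G_L(H). \tag{3}$$

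The first supremum is over all dimensions, all $L$-smooth convex $f$ with a minimizer, and all $x_0$ with $\Delta>0$. Not moving at all gives $G_L(0)=2L$. Lower bounds on $G_\infty$ also hold for the larger class of $C^1$ convex functions used in [1].

**Normalized kernels and friction.** A kernel is *normalized* if it is continuous for $t<T$ and $H(t,t)=1$. If $H$ is continuous on the closed triangle with positive diagonal, the time change $t\mapsto\int_0^t\sqrt{H(s,s)}\,ds$ normalizes it and preserves the endpoint of every trajectory.

A normalized kernel is *regular* if it is $C^2$ on the closed triangle, and *regular before $T$* if it is $C^2$ on $\{t<T\}$. For such kernels, the friction and total friction are

$$\gamma(t)=-\partial_1H(t,t),\qquad A(t)=\int_0^t\gamma(s)\,ds. \tag{4}$$

We write $\operatorname{Lip}(H)$ for the least common Lipschitz constant of the maps $t\mapsto H(t,\tau)$.

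**Damped ODEs.** For continuous $\gamma\ge0$ on $[0,T)$, the equation

$$\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad \dot X(0)=0, \tag{5}$$

has kernel $H(t,\tau)=e^{A(\tau)-A(t)}$. Its friction is $\gamma$, and $\operatorname{Lip}(H)=\sup\gamma$. A general regular kernel adds a memory force to (5).

**Proposition 1.** *For a regular kernel $H$, there is a continuous function $R$, independent of $f$, such that $V=\dot X$ satisfies $V(0)=0$ and*

$$\dot V=-\nabla f(X)-\gamma V+m,\qquad m(t)=\int_0^tR(t,\tau)V(\tau)\,d\tau. \tag{6}$$

*Proof.* Let $P(t)=-\int_0^t\nabla f(X)$. Integration by parts in (2) and in its derivative gives

$$V=P-\int_0^t\partial_2H(t,\tau)P(\tau)\,d\tau,\qquad \dot V=-\nabla f(X)-\gamma P-\int_0^t\partial_1\partial_2H(t,\tau)P(\tau)\,d\tau.$$

The first identity is a Volterra equation of the second kind. Hence $P=V+\int_0^t\tilde R(t,\tau)V(\tau)\,d\tau$ with $\tilde R$ continuous. Substituting this into the second identity gives (6). $\square$

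## 3 Lower bounds in terms of total friction

We first describe the idea informally. A rapidly bouncing ball keeps, on average, one third of its energy in kinetic form. Friction therefore removes its energy at relative rate $2\gamma/3$, while a smooth memory force averages out. Lemma 1 in Appendix A makes this precise.

### 3.1 Kernels that are regular at the terminal time

**Theorem 1.** *Let $H$ be regular. The following hold already in dimension one.*

(a) $\displaystyle\liminf_{L\to\infty}G_L(H)/L\ge 2e^{-2A(T)/3}$.

(b) *If $\|\dot X(T)\|^2\le\rho\Delta$ for all smooth convex $f$, then $\rho\ge2e^{-2A(T)/3}$.*

(c) *If $f(X(T))-f(x^*)\le\rho\Delta+\nu\|x_0-x^*\|^2$ for all smooth convex $f$, with $\nu<\infty$, then $\rho\ge e^{-2A(T)/3}$.*

The proof, in Appendix A, tunes the phase of the bouncing ball at time $T$.

**OGM-G ODE.** Inequality (25) of [1] reads $\|\dot X(t)\|^2\le2(1-t/T)^2\Delta$ for $t<T$. Since $A(t)=3\log\frac T{T-t}$, its right-hand side equals $2e^{-2A(t)/3}\Delta$. By (b), the inequality is exactly tight at every $t\in(0,T)$. No regular kernel on $[0,t]$ with the same total friction improves it.

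### 3.2 Kernels that may be singular at the terminal time

**Theorem 2.** *Let $H$ be regular before $T$, with $|H|\le M$. For every $t<T$,*

$$G_\infty(H)\ \ge\ \frac{4}{3M(T-t)^2}\exp\Big(-\frac23\max_{s\le t}A(s)\Big). \tag{7}$$

*In particular, if $\gamma\ge0$ and $G_\infty(H)<\infty$, then*

$$A(t)\ge3\log\frac1{T-t}-\frac32\log\frac{3MG_\infty(H)}4\qquad\text{for all }t<T.$$

The proof is in Appendix B. A fast orbit keeps the function value high until time $t$. This hides a ramp that is too long to descend in the remaining time.

**Subcritical friction.** If $\gamma(t)=r/(T-t)$ with $0\le r<3$, then (7) gives $G_\infty(H)=\infty$ for every kernel that is regular before $T$ and has this friction. The same holds when $r$ is replaced by $3-1/\log\frac{eT}{T-t}$, which tends to $3$.

## 4 Matching upper bounds via positive semidefinite kernels

### 4.1 A kernel for every friction profile

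Let $a:[0,T]\to(0,1]$ be $C^1$ and nonincreasing, with $a(0)=1$. Choose $\sigma>0$ and a continuous function $\theta$ with $\dot a=-\sigma\cos\theta$. Put $k=-\dot a/a$ and $B(t,s)=a(t)\cos(\theta(t)-\theta(s))$, and define

$$H(t,\tau)=\frac{B(t,\tau)}{a(\tau)}-\frac{2k(\tau)}{a(\tau)^2}\int_\tau^ta(s)B(t,s)\,ds. \tag{8}$$

This kernel is normalized, and

$$|H(t,\tau)|\le1+\frac{2k(\tau)}{a(\tau)}\int_\tau^ta(s)\,ds. \tag{9}$$

If $a$ and $\theta$ are smooth, differentiation gives $\gamma=3k$, so $a^2=e^{-2A/3}$.

**Theorem 3.** *For every $L>0$, the kernel (8) satisfies $G_L(H)\le8\sigma^2+2La(T)^2$.*

*Proof.* Write $g=\nabla f(X)$ and $\lambda=a^{-2}$. Set

$$Y(t)=\frac1{\lambda(t)}\int_0^t\dot\lambda g,\qquad \bar g=\lambda(g-Y),\qquad P(t)=\int_0^ta\cos\theta\;\bar g,\qquad U(t)=\int_0^ta\sin\theta\;\bar g.$$

By Fubini's theorem, (2) with the kernel (8) becomes

$$\dot X(t)=-\int_0^ta(t)a(s)\cos(\theta(t)-\theta(s))\,\bar g(s)\,ds=-a\cos\theta\,P-a\sin\theta\,U.$$

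The kernel acting on $\bar g$ is positive semidefinite, and $\langle\bar g,\dot X\rangle=-\frac12\frac d{dt}(\|P\|^2+\|U\|^2)$. Also $\dot Y=\dot\lambda\lambda^{-2}\bar g=2\sigma a\cos\theta\,\bar g$, so $Y=2\sigma P$.

For any fixed $z$, convexity and $\dot\lambda\ge0$ give

$$\frac d{dt}\Big[\lambda\big(f(X)-f(z)-\langle Y,X-z\rangle\big)\Big]=\dot\lambda\big(f(X)-f(z)-\langle g,X-z\rangle\big)+\langle\bar g,\dot X\rangle\le\langle\bar g,\dot X\rangle.$$

Integrating, we obtain at time $T$

$$\lambda\big(f(X)-f(z)-\langle Y,X-z\rangle\big)+\frac{\|Y\|^2}{8\sigma^2}\le f(x_0)-f(z)\le\Delta.$$

Take $z=X(T)-(g(T)-Y(T))/L$. The descent lemma yields

$$\frac{\|g(T)-Y(T)\|^2}{2La(T)^2}+\frac{\|Y(T)\|^2}{8\sigma^2}\le\Delta,$$

and the Cauchy–Schwarz inequality finishes the proof. $\square$

With $Z=aU$, the dynamics are the following ODE, started from $Y(0)=Z(0)=0$:

$$\dot X=-\frac{a\cos\theta}{2\sigma}Y-\sin\theta\,Z,\qquad \dot Y=2k(\nabla f(X)-Y),\qquad \dot Z=-kZ+\sin\theta\,(\nabla f(X)-Y).$$

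### 4.2 Sharpness of the lower bounds

**Corollary 1.** (a) *For every smooth $\gamma\ge0$ on $[0,T]$, some regular kernel with friction $\gamma$ satisfies $\lim_{L\to\infty}G_L(H)/L=2e^{-2A(T)/3}$.*

(b) *For $\Gamma>0$, the infimum of $\liminf_{L\to\infty}G_L(H)/L$ over regular kernels with $\operatorname{Lip}(H)\le\Gamma$ equals $2e^{-2\Gamma T/3}$.*

*Proof.* Both lower bounds follow from Theorem 1. For (a), apply Theorem 3 with $a=e^{-A/3}$, any $\sigma>\max|\dot a|$, and $\theta=\arccos(-\dot a/\sigma)$.

For (b), use this construction with $\gamma\equiv3\kappa<\Gamma$. As $\sigma\to\infty$, the kernel converges in $C^1$ to $2e^{-2\kappa(t-\tau)}-e^{-\kappa(t-\tau)}$, whose Lipschitz constant is $3\kappa$. Hence $\operatorname{Lip}(H)\le\Gamma$ for large $\sigma$. Now let $\kappa\uparrow\Gamma/3$. $\square$

The limit kernel in this proof is one half of the kernel $H^F$ of TMM ODE in [1], with $\sqrt\mu=\kappa$.

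The next result gives the cost of removing friction from OGM-G ODE, within a factor of $18$.

**Corollary 2.** *Let $\gamma$ be smooth on $[0,T)$ with $0\le\gamma(t)\le\frac3{T-t}$, and let $D=\int_0^T(\frac3{T-t}-\gamma(t))\,dt\in[0,\infty]$. Over kernels that are regular before $T$, have friction $\gamma$, and satisfy $|H|\le3$,*

$$\frac49\,\frac{e^{2D/3}}{T^2}\ \le\ \inf_HG_\infty(H)\ \le\ 8\,\frac{e^{2D/3}}{T^2}.$$

*In particular, a finite guarantee is possible in this class if and only if $D<\infty$.*

*Proof.* Let $a=e^{-A/3}$. Then $a(t)/(T-t)$ increases to $e^{D/3}/T$, so (7) gives the lower bound.

If $D<\infty$, then $a(t)\to0$ and $|\dot a|\le a/(T-t)\le e^{D/3}/T$. Choose $\sigma>e^{D/3}/T$ and $\theta=\arccos(-\dot a/\sigma)$. Since $k(\tau)\le1/(T-\tau)$, (9) gives $|H|\le3$. Applying Theorem 3 on $[0,t]$ and letting $t\uparrow T$ gives $G_L(H)\le8\sigma^2$ for every $L$. $\square$

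### 4.3 Two models with Lipschitz kernels

**Truncated OGM-G ODE.** Take $\theta=0$, $a(t)=1-\sigma t$, and $1/\sigma=T+3/\Gamma$. Then (8) equals $a(t)^3/a(\tau)^3$. This is the damped ODE with $\gamma(t)=3/(T+3/\Gamma-t)\le\Gamma$, and Theorem 3 gives

$$G_L(H)\le\frac8{T^2}+\frac{18L}{(3+\Gamma T)^2}. \tag{10}$$

**OGM-G ODE with an exponential tail.** Fix $t_1\in(0,T)$ and $\kappa>0$, and let $1/\sigma=t_1+\pi/(2\kappa)$. Define

$$a(t)=\begin{cases}1-\sigma t,&t\le t_1,\\[2pt] \frac{2\sigma}\kappa\arctan e^{-\kappa(t-t_1)},&t\ge t_1,\end{cases}\qquad \theta=\Big(\frac\pi2-\frac{\kappa a}\sigma\Big)_+.$$

Then $\dot a=-\sigma\cos\theta$ and $|\dot\theta|\le\kappa$. In terms of the decreasing function $\phi=\kappa a/\sigma$, we have $k=\kappa\sin(\min\{\phi,\pi/2\})/\phi$. Hence $k$ is nondecreasing and at most $\kappa$. It follows that

$$k(\tau)\int_\tau^ta\le\int_\tau^tka\le a(\tau),\qquad |\partial_1B(t,s)|\le\sqrt2\,\kappa a(t).$$

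Differentiating (8) gives $|\partial_1H|\le\sqrt2\kappa+2\kappa+2\sqrt2\kappa$ almost everywhere. Together with (9) and Theorem 3, this yields

$$|H|\le3,\qquad\operatorname{Lip}(H)\le7\kappa,\qquad G_L(H)\le\frac8{t_1^2}\Big(1+\frac L{\kappa^2}e^{-2\kappa(T-t_1)}\Big). \tag{11}$$

## 5 Separation between damped ODEs and general kernels

The term involving $L$ decays polynomially in the Lipschitz constant in (10), but exponentially in (11). The next two nonasymptotic bounds show that each kind of decay is the best possible in its class.

**Proposition 2.** *If $LT^2\ge1$, every damped ODE with $0\le\gamma\le\Gamma$ satisfies*

$$G_L(H)\ge\max\Big\{\frac1{T^2},\ \frac L{16(2+\Gamma T)^2}\Big\}.$$

**Proposition 3.** *Let $0<w\le T$, and suppose $\frac12\le H(t,\tau)\le2$ whenever $t-\tau\le w$. If $L\ge16/w^2$, then*

$$G_L(H)\ge\frac L2\,2^{-30T/w}.$$

Both are proved in Appendix C. Proposition 3 needs no differentiability, and its bound does not depend on $H$ outside the band. After normalizing time, it shows that **every kernel that is continuous on the closed triangle and positive on its diagonal has $G_\infty(H)=\infty$.**

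**Theorem 4.** *Fix $C>8$. As $LT^2\to\infty$, the infimum of $\operatorname{Lip}(H)$ subject to $G_L(H)\le C/T^2$ is*

(a) *$\Theta(\sqrt L)$ over damped ODEs;*

(b) *$\Theta(\log(LT^2)/T)$ over normalized kernels.*

*The implied constants depend only on $C$.*

*Proof.* (a) Proposition 2 forces $\Gamma T\ge\sqrt{LT^2/(16C)}-2$. By (10), $\Gamma=\sqrt{18L/(C-8)}$ suffices.

(b) Choose $\varepsilon\in(0,1)$ with $8/(1-\varepsilon)^2<C$. Take $t_1=(1-\varepsilon)T$ and $\kappa=\log(LT^2)/(2\varepsilon T)$. The parenthesis in (11) then equals $1+(\kappa T)^{-2}=1+o(1)$, which proves sufficiency.

Conversely, a normalized kernel with $\operatorname{Lip}(H)\le\Gamma$ satisfies the band condition of Proposition 3 with $T/w=\max\{1,2\Gamma T\}$. If $L<16/w^2$, then $T/w>\sqrt{LT^2}/4$. Otherwise Proposition 3 gives $T/w\ge\frac1{30}\log_2\frac{LT^2}{2C}$. In both cases $\Gamma T=\Omega(\log(LT^2))$. $\square$

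## 6 Conclusion

In normalized time, the terminal singularity behind the gradient-norm guarantee of OGM-G ODE is necessary. For bounded kernels that are $C^2$ before $T$, memory cannot reduce the required total friction by more than an additive constant. On smooth objectives, memory does reduce the required Lipschitz constant exponentially.

We have treated convex objectives without strong convexity. The constants in Corollary 1 are exact. Corollary 2 and Theorem 4 are sharp only up to constant factors, and their exact constants remain open.

## A Proof of Theorem 1

### A.1 Energy of fast oscillations

**Lemma 1.** *Let $H$ be regular on $[0,t_1]$. Let $X_n$ solve (2) for smooth convex functions $f_n\ge0$ with $f_n(X_n(0))=1$, and put $E_n=f_n(X_n)+\frac12\|V_n\|^2$.*

(a) *On $[0,t_1]$, $E_n\le C_0$, where $C_0$ depends only on $H$ and $t_1$. Hence $V_n$ and the memory forces $m_n$ are uniformly bounded.*

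(b) *Suppose $s_n\le t_1$ and*

$$\sup_{[0,s_n]}\|X_n\|\to0,\qquad\int_0^{s_n}\big|\langle X_n,\nabla f_n(X_n)\rangle-f_n(X_n)\big|\,dt\to0.$$

*Then $m_n\to0$ and $E_n-e^{-2A/3}\to0$, uniformly on $[0,s_n]$.*

*Proof.* We omit the index $n$. By (6),

$$\dot E=-\gamma\|V\|^2+\langle V,m\rangle. \tag{12}$$

Since $\|V\|^2\le2E$, the right-hand side is at most a constant times $\sup_{[0,t]}E$. Grönwall's inequality gives (a).

For a polynomial $R_0$, integration by parts gives $\int_0^tR_0(t,\tau)V(\tau)\,d\tau=O(\sup\|X\|)$. Approximating $R$ uniformly by polynomials and using (a), we get $m\to0$ uniformly. Next, (6) gives

$$\frac d{dt}\langle X,V\rangle=\|V\|^2-\langle X,\nabla f(X)\rangle+\langle X,m-\gamma V\rangle=\frac32\|V\|^2-E+\epsilon,$$

where $\int_0^{s_n}|\epsilon|\to0$. Multiply by $\frac23\gamma$ and integrate. The left-hand side tends to zero after integration by parts, because $\gamma\in C^1$ and $\langle X,V\rangle\to0$ uniformly. Hence

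$$\int_0^t\gamma\|V\|^2=\frac23\int_0^t\gamma E+o(1).$$

By (12), $E(t)=1-\frac23\int_0^t\gamma E+o(1)$ uniformly in $t$. Grönwall's inequality gives (b). $\square$

### A.2 The bouncing ball

For large $L$ and $c\in[L^{1/4},L^{1/3}]$, consider the $L$-smooth convex function

$$f(x)=\begin{cases}\frac L2x^2,&x\le c/L,\\[2pt] cx-\frac{c^2}{2L},&x\ge c/L.\end{cases}$$

Start at the point $x_0>0$ with $f(x_0)=1$. All estimates below are uniform in $c$.

**Energy.** By Lemma 1(a), $-\sqrt{2C_0/L}\le X\le C_0/c+c/L$, so $\sup|X|\to0$. Integrating (6) gives $\int_0^Tf'(X)=O(1)$. Since $f'\le c$, this implies

$$\int_0^T|f'(X)|\,dt\le2cT+O(1). \tag{13}$$

The quantity $Xf'(X)-f(X)$ lies in $[0,c^2/(2L)]$ when $X\ge0$, and it equals $\frac12|X||f'(X)|$ when $X<0$. Its integral is therefore $O(c^2/L+c/\sqrt L)=o(1)$. Lemma 1(b) gives $E\to e^{-2A/3}$ uniformly. In particular, $E$ is bounded away from zero for large $L$.

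**Phase.** Let $\xi(x)=\operatorname{sign}(x)\sqrt{2f(x)}$. This function is $C^1$, with $\xi'=\sqrt L$ for $x\le c/L$ and $\xi'=c/\sqrt{2f}$ otherwise. Define a continuous angle $\varphi$ by

$$(\xi(X),V)=\sqrt{2E}\,(\cos\varphi,-\sin\varphi),\qquad\varphi(0)=0.$$

Using $f'=\xi\xi'$ and (6), we get

$$\dot\varphi=\frac{\xi'(X)V^2-\xi(X)\dot V}{2E}=\xi'(X)+O(1)\ge\frac c{\sqrt{2C_0}}-O(1).$$

For an upper bound, (13) shows that $V$ has total variation $O(c)$. Between first visits of $\varphi$ to consecutive multiples of $\pi/2$, the velocity changes by at least $\min\sqrt{2E}$. Hence $\varphi(T)=\Theta(c)$.

For large $L$, the values of $\varphi(T)$ at $c=L^{1/4}$ and $c=L^{1/3}$ thus differ by more than $2\pi$. The solution depends continuously on $c$ and $E$ never vanishes, so $\varphi(T)$ is continuous in $c$. We can therefore prescribe $\varphi(T)$ modulo $2\pi$:

- The phase $\pi$ gives $X(T)<0$ and $f'(X(T))^2=2LE(T)$.
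- The phase $\pi/2$ gives $V(T)^2=2E(T)$.
- The phase $0$ gives $f(X(T))=E(T)$, while $|x_0-x^*|\to0$.

Since $\Delta=1$, these prove (a), (b), and (c), respectively. $\square$

## B Proof of Theorem 2

Fix $t_1<T$ and put $\ell_*=\frac23\exp(-\frac23\max_{[0,t_1]}A)\le\frac23$. Choose $0<\eta<\ell$ with $\ell+3\eta<\ell_*$, and define $\beta>0$ by

$$\beta^2=\frac{2(\ell-\eta)}{M(T-t_1)^2}.$$

**The function.** Let $\psi(u)$ equal $0$ for $u\le-\eta$, $(u+\eta)^2/(4\eta)$ for $|u|\le\eta$, and $u$ for $u\ge\eta$. For large $c$ and $(y,z)\in\mathbb R^2\times\mathbb R$, set

$$q(z)=2\eta+\psi(\ell-\beta z),\qquad W(y)=\frac{c^6}2(-y_2)_+^2,$$

$$f(y,z)=q(z)+\psi\big(c\|y\|-q(z)\big)+W(y).$$

The map $(u,q)\mapsto q+\psi(u-q)$ is convex and nondecreasing in each argument, so $f$ is convex. The middle term vanishes when $c\|y\|\le\eta$, so $\nabla f$ is globally Lipschitz. The minimum value $2\eta$ is attained at $y=0$ and large $z$.

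Start at $z=0$ and at a point $y$ with $c\|y\|=\frac23$ and $W(y)=\frac13$. Such a point exists for large $c$. Then $f(x_0)=1$ and $\Delta\le1$.

Write $u(t)=c\|y(t)\|$. Let $s_c\le t_1$ be maximal such that $u\ge\ell+3\eta=q(0)+\eta$ on $[0,s_c]$. On this interval $\partial_zf(y(t),0)=0$, so uniqueness gives $z\equiv0$. Along the trajectory, the value and gradient of $f$ therefore agree with those of $c\|y\|+W(y)$. We show that $s_c=t_1$ for large $c$. The next two steps take place on $[0,s_c]$, where we identify $V$ with $\dot y$.

**Energy.** Lemma 1(a) gives $\|y\|=O(c^{-1})$ and $(-y_2)_+=O(c^{-3})$. Integrating the second coordinate of (6) gives $\int c^6(-y_2)_+\,dt=O(c)$. Consequently,

$$\int_0^{s_c}W\,dt=O(c^{-2}). \tag{14}$$

Since $\langle X,\nabla f\rangle-f=W$, Lemma 1(b) applies. Thus $m\to0$ and $E-\bar E\to0$ uniformly, where $\bar E=e^{-2A/3}$.

**Angular momentum.** Write $y\times v=y_1v_2-y_2v_1$ and $J=y\times V$. Define

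$$\Lambda=c^2\big(J^2+2\|y\|^2W\big)=2u^2(E-u)-c^2\langle y,V\rangle^2. \tag{15}$$

By (6), $\dot J=-y_1\partial_2W-\gamma J+y\times m$. We also have $\|y\|^2V_2-Jy_1=y_2\langle y,V\rangle$ and $y_2\partial_2W=2W$. These identities give

$$\dot\Lambda=-2\gamma\Lambda+4\gamma u^2W+8c^2\langle y,V\rangle W+2c^2J\,(y\times m).$$

The last three terms are $O(cW+\|m\|)$, so their integrals tend to zero by (14). As $\Lambda(0)=\frac8{27}$, we obtain $\Lambda=\frac8{27}e^{-2A}+o(1)=\frac8{27}\bar E^3+o(1)$ uniformly. Now (15) implies

$$2\Big(u-\frac23\bar E\Big)^2\Big(u+\frac13\bar E\Big)=\frac8{27}\bar E^3-2u^2(\bar E-u)\le o(1).$$

Hence $u=\frac23\bar E+o(1)\ge\ell_*-o(1)$. This exceeds $\ell+3\eta$ for large $c$, so maximality forces $s_c=t_1$.

**The terminal gradient.** The derivative $\partial_zf$ vanishes along the trajectory up to time $t_1$, and $|\partial_zf|\le\beta$ everywhere. By (2), $|z(T)|\le M\beta(T-t_1)^2/2$. Therefore $\ell-\beta z(T)\ge\eta$, and $q'(z(T))=-\beta$.

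Let $p=\psi'(c\|y\|-q)\in[0,1]$, evaluated at time $T$. Then $|\partial_zf|=(1-p)\beta$. Since $\langle\nabla W,y\rangle\ge0$, we also have $\|\nabla_yf\|\ge pc$. Thus

$$G_\infty(H)\ge\|\nabla f(X(T))\|^2\ge p^2c^2+(1-p)^2\beta^2\ge\frac{c^2\beta^2}{c^2+\beta^2}.$$

Letting $c\to\infty$, then $\eta\downarrow0$, and then $\ell\uparrow\ell_*$ proves (7). $\square$

## C Proofs for Section 5

### C.1 Proof of Proposition 2

Let $X_\circ$ be the trajectory from $0$ for the objective $-x$. Since $e^{-\Gamma(t-\tau)}\le H(t,\tau)\le1$,

$$\frac t{1+\Gamma t}\le\dot X_\circ(t)\le t.$$

Consider $f(x)=-x+\frac L2(x-b)_+^2$ with $x_0=0$ and $0\le b\le X_\circ(T)$. Then $\Delta=b+\frac1{2L}\le T^2$.

The choice $b=X_\circ(T)$ gives $f'(X(T))=-1$, so $G_L(H)\ge1/T^2$. Put $\zeta=\sqrt L\,T/(2+\Gamma T)$. It remains to prove $G_L(H)\ge\zeta^2/(16T^2)$ when $\zeta>4$.

In this case $\delta=L^{-1/2}<T/2$. Choose $b=X_\circ(T-\delta)$, and let $\ell=X_\circ(T)-b$. The velocity bound gives $\ell\ge\delta T/(2+\Gamma T)=\zeta/L$.

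We have $X=X_\circ$ up to time $T-\delta$. Since $H\ge0$, we have $X\le X_\circ$ afterwards, so the quadratic term exerts a force of at most $L\ell$. Using $H\le1$, we get

$$X(T)\ge X_\circ(T)-L\ell\delta^2/2=b+\ell/2.$$

Hence $f'(X(T))\ge\zeta/2-1\ge\zeta/4$. $\square$

### C.2 Proof of Proposition 3

The example resembles Newton's cradle. Momentum passes to a fresh coordinate before the kernel's values outside the band can act on it.

Set $\delta=L^{-1/2}$, $K=L/4$, $N=\lceil2T/w\rceil\le3T/w$, and $h=(T-\delta)/N$. Then $\delta\le w/4\le h\le w/2$ and $K\delta^2=\frac14$. For $0\le j\le N$, put $t_j=jh$ and $I_j=[t_j,t_j+\delta]$. The last interval ends at $T$.

**The function.** On $\mathbb R^{N+1}$, start from the origin and let

$$f(x)=\frac K2\sum_{j=0}^N(\xi_j)_+^2,\qquad\xi_0=1-x_1,\qquad\xi_j=x_j-x_{j+1}-b_j\quad(1\le j\le N).$$

Choose the thresholds successively. The value $b_j\ge0$ is the maximum of $x_j$ on $[0,t_j]$ along the trajectory of the function containing only the terms $0,\dots,j-1$. The function $f$ is convex and $4K$-smooth, it attains its minimum $0$, and $\Delta=L/8$.

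Write $F_j=K(\xi_j)_+$ along the full trajectory, with $F_{N+1}=0$. Then

$$\dot x_j(t)=\int_0^tH(t,\tau)\big(F_{j-1}-F_j\big)(\tau)\,d\tau.$$

Along the trajectory defining $b_j$, the coordinates beyond $j$ vanish, so all terms with index at least $j$ are inactive on $[0,t_j]$. By uniqueness, it coincides there with the full trajectory. Hence $F_j=0$ and $x_{j+1}=0$ on $[0,t_j]$ for $j\ge1$. Moreover, $x_j$ vanishes up to $t_{j-1}$ and is nondecreasing on $[t_{j-1},t_j]$, because $H>0$ on the band. Thus $\xi_j(t_j)=0$.

**Transfer of momentum.** On $I_j$, the force $F_{j+1}$ has not yet acted. For $j\ge1$ and $t\in I_j$, we therefore have

$$\xi_j(t)=d_j(t)-2\int_{t_j}^t\!\int_{t_j}^sH(s,\tau)F_j(\tau)\,d\tau\,ds,$$

where

$$d_j(t)=\int_{t_j}^t\!\int_{t_{j-1}}^sH(s,\tau)F_{j-1}(\tau)\,d\tau\,ds.$$

For $j=0$, the same formula holds with $d_0\equiv1$ and with $1$ in place of the factor $2$.

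All arguments of $H$ here lie in the band, since $h+\delta\le w$. Hence $d_j$ is nonnegative and nondecreasing, and $F_j(\tau)\le Kd_j(t)$ for $t_j\le\tau\le t$. Using $H\le2$, we get

$$\xi_j(t)\ge(1-2K\delta^2)\,d_j(t)=\tfrac12d_j(t).$$

Let $P_j=\int_{I_j}F_j$. Using $H\ge\frac12$, we have $d_j(t)\ge\frac12P_{j-1}(t-t_j)$ for $j\ge1$. It follows that

$$P_0\ge\frac{K\delta}2=\frac{\sqrt L}8,\qquad P_j\ge\frac{K\delta^2}8P_{j-1}=\frac{P_{j-1}}{32},\qquad F_N(T)\ge\frac{K\delta}4P_{N-1}\ge\frac L4\,32^{-N}.$$

The last coordinate of $\nabla f(X(T))$ is $-F_N(T)$. Therefore

$$G_L(H)\ge\frac{F_N(T)^2}{L/8}\ge\frac L2\,2^{-10N}\ge\frac L2\,2^{-30T/w}.\qquad\square$$
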